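# Off-Policy Actor-Critic as a Secant Method: Breaking Even with the Behavior Policy, and Convergence by Random Refreshes

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how the policy learned by Off-PAC compares with the behavior policy that supplied its data. For affine policies, and for Gibbs policies over aggregated states, we show that every zero of the approximate gradient has *exactly* the value of the behavior policy, provided that policy is in the class. The approximate gradient is then an exact secant of the objective, and a one-line change to the actor makes it a secant for every smooth policy. Improvement occurs along the trajectory and can be collected by stopping at a random time. In continuous time, the expected improvement is nonnegative on every problem if and only if the stopping time has a nonincreasing density. In discrete time, with geometric stopping of mean $\tau$ and an $L$-Lipschitz update, the largest safe step-size lies between $1/(L\sqrt{\tau})$ and $1/(L\sqrt{\tau-1})$. Copying the actor's weights to the behavior policy at such times gives an online, linear-complexity algorithm with no state-distribution correction and no trust region. With a stable critic that can represent the value functions, it converges to the stationary points of the true episodic objective, however large the product of step-size and mean lag. Copying periodically at the same rate can instead converge to the worst policy.

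---

The Off-PAC algorithm (Degris et al., 2012) combines the states visited by a behavior policy with the action values of a target policy. The resulting direction is not the gradient of its objective. In their errata, Degris et al. restrict their guarantees to tabular policies and ask whether the direction has stable equilibria otherwise.

Later work has treated the discrepancy as an error. Counterexamples show that it can lead to suboptimal policies (Imani et al., 2018; Liu et al., 2019; Graves et al., 2023). It can be removed by estimating emphatic weightings or density ratios (Imani et al., 2018; Liu et al., 2019; Zhang et al., 2020). It is harmless for tabular policies (Laroche & Tachet des Combes, 2021; Zhang et al., 2022).

When the behavior policy is an old copy of the target policy, the error is usually controlled by keeping the product of step-size and lag small (e.g., Shen et al., 2020). For the GRPO update, Song et al. (2026) bound the bias by this product. They also find empirically that the largest stable step-size is inversely proportional to the synchronization period.

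We ask a different question: *is the policy that Off-PAC learns any better than the one it watched?* The answer uses an identity instead of an error bound, so it holds however far apart the two policies are.

Our first contribution is a break-even theorem. Under state aggregation, an actor that comes to rest at a zero of the approximate gradient has gained nothing. In the textbook example of a stochastic optimal policy, Off-PAC passes through the optimum and continues until it has given back all of its improvement.

The second contribution is a policy improvement theorem for arbitrary smooth policies. We characterize the random stopping times that guarantee improvement over the behavior policy. We also find the safe step-size, which scales as the inverse *square root* of the mean number of updates.

The third and main contribution is a convergence theorem, on a single Markov trajectory, for an actor whose behavior policy is refreshed at random. To our knowledge, it is the first for general smooth policies that needs neither a state-distribution correction nor a small product of step-size and lag. We also prove that periodic refreshes at the same rate fail.

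The closest earlier result is the robust policy improvement of Cheng et al. (2022). They use the same form of the performance difference lemma (Kakade & Langford, 2002) to show that a uniform mixture of a no-regret oracle's policies is no worse than the behavior policy, up to regret and estimation error. The uniform case of our Theorem 2 is an argument of this kind, with an explicit update in place of the oracle. Tomczak et al. (2019) differentiate the same identity to recover policy-gradient theorems.

## 1. Notation and Problem Setting

We consider a Markov decision process with finite state and action spaces, transition probabilities $P(s'|s,a)$ and rewards $R(s,a,s')$. The termination function $\gamma:\mathcal S\to[0,1]$ is not identically one. All policies give positive probability to every action, and the state chain is irreducible under such policies. The value functions are defined by
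$$Q^\pi(s,a)=\sum_{s'}P(s'|s,a)\big[R(s,a,s')+\gamma(s')V^\pi(s')\big],\qquad V^\pi(s)=\sum_a\pi(a|s)Q^\pi(s,a).$$

The policy weights $u$ lie in a compact convex set $\mathcal U$, with Euclidean projection $\Gamma$. The policy $\pi_u$ is twice continuously differentiable in a neighborhood of $\mathcal U$. The class is *affine* if every $\pi_u(a|s)$ is affine in $u$.

Let $d^b$ be the stationary distribution of the behavior policy $b$. The objective is
$$J(\pi)=\ell_b\sum_s d^b(s)(1-\gamma(s))V^\pi(s),\qquad \frac1{\ell_b}=\sum_s d^b(s)(1-\gamma(s)).$$
This definition covers two standard cases.

- If $\gamma$ is constant, then $J(\pi)=\sum_s d^b(s)V^\pi(s)$ is the objective of Degris et al.
- In the *episodic* case, $\gamma(s_\circ)=0$ at one state $s_\circ$, where episodes begin and end, and $\gamma=1$ elsewhere. Then $J(\pi)=V^\pi(s_\circ)$ does not depend on $b$, and $\ell_b$ is the mean episode length. This case includes discounted problems in which the behavior restarts on termination.

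We write $J(u)$, $Q^u$, $d^u$, $\ell_u$ for the quantities associated with $\pi_u$, and $P_u$ for its transition matrix. With an exact critic, the expected update of Off-PAC is the approximate gradient
$$g(u)=\sum_s d^b(s)\sum_a\nabla\pi_u(a|s)\,Q^u(s,a).$$

## 2. The Secant Off-PAC Algorithm

We first determine the value of the zeros of $g$. We then show how to extract an improvement from the trajectory, and turn this into an incremental algorithm.

### 2.1. The Approximate Gradient: A Break-even Theorem

In our notation, the performance difference lemma reads
$$J(\pi)-J(b)=\ell_b\sum_s d^b(s)\sum_a\big(\pi(a|s)-b(a|s)\big)Q^\pi(s,a).\tag{1}$$
The right-hand side pairs the behavior's states with the target's action values, exactly as $g$ does.

**Theorem 1 (Break-even).** *Suppose that one of the following holds.*

1. *The class is affine and contains $b$.*
2. *The states are partitioned into cells, $\pi_u$ is a Gibbs policy with one weight for each cell and action, and $b(\cdot|s)$ depends only on the cell of $s$.*

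*Then $g(u)=0$ implies $J(u)=J(b)$.*

(Proof in Appendix A.1.)

The theorem holds for every $\gamma$ and however small the cells are. An optimal policy can therefore be a zero of $g$ only if the behavior policy was already optimal. Section 4 gives an example with a globally attracting zero.

For other policy classes, we modify the direction slightly. Let $b=\pi_y$ with $y\in\mathcal U$, and average the derivative of the policy over the segment from $y$ to $u$:
$$\bar g_y(u)=\sum_s d^y(s)\,\bar g(s,u,y),\qquad 
\bar g(s,u,y)=\sum_a\Big[\int_0^1(\nabla\pi)_{y+\xi(u-y)}(a|s)\,d\xi\Big]Q^u(s,a).$$
For affine classes, $\bar g_y=g$. For every class, (1) gives
$$J(u)-J(y)=\ell_y\,\bar g_y(u)^{\mathsf T}(u-y),\qquad \nabla J(y)=\ell_y\,\bar g_y(y).\tag{2}$$
The first equality is the fundamental theorem of calculus, and the second follows by differentiating (1) at $u=y$. Thus $\ell_y\bar g_y$ is a secant, or *discrete gradient*, of $J$ in the sense of Gonzalez (1996) and McLachlan et al. (1999).

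### 2.2. Off-policy Policy Improvement

By (2), the zeros of $\bar g_y$ also break even, so waiting for convergence may gain nothing. Consider instead the whole trajectory of the projected differential equation
$$\dot u(t)\in\bar g_y(u(t))-N_{\mathcal U}(u(t)),\qquad u(0)=y,$$
where $N_{\mathcal U}$ is the normal cone. Let $T\ge0$ be a finite random time. We call its law *safe* if $\mathrm E[J(u(T))]\ge J(y)$ for every MDP, policy class and $y$.

**Theorem 2 (Policy Improvement).** *A law is safe if and only if its restriction to $(0,\infty)$ has a nonincreasing density. Every other law fails for unmodified Off-PAC on some episodic problem with an affine class.*

(Proof in Appendix A.2.)

Exponential times and times uniform on $[0,h]$ are thus safe at every scale. No deterministic time $T>0$ is safe.

Now consider the expected updates with a positive step-size,
$$u_n=\Gamma\big(u_{n-1}+\alpha\,\bar g_y(u_{n-1})\big),\qquad u_0=y.$$
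We call the law of a random $N\in\{1,2,\dots\}$ *safe at $(\alpha,L)$* if $\mathrm E[J(u_N)]\ge J(y)$ on every problem in which $\bar g_y$ is $L$-Lipschitz on $\mathcal U$.

**Theorem 3 (Square-root Law).** *If $N$ is geometric with mean $\tau>1$ and $\bar g_y$ is $L$-Lipschitz, then*
$$\mathrm E[J(u_N)]-J(y)\ \ge\ \frac{\ell_y}{2\alpha}\Big(\frac1\tau-\alpha^2L^2\Big)\,\mathrm E\|u_N-y\|^2 .$$
*This law is safe if $\alpha L\le1/\sqrt\tau$, and it is not safe if $\alpha L>1/\sqrt{\tau-1}$. Moreover, no law with mean $\tau$ is safe if $\sqrt{3\ln(16\tau)/\tau}<\alpha L\le1$.*

(Proof in Appendix A.2.)

When $\alpha L<1/\sqrt\tau$, the improvement is strict unless $y$ is a stationary point of $J$ on $\mathcal U$. The last statement shows that geometric stopping is optimal among all laws, up to a logarithmic factor. In comparison, stopping after exactly $\tau$ steps already fails with $\alpha L<5/\tau$ (Theorem 5).

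### 2.3. The Actor: Incremental Update with Random Refreshes

A geometric time can be generated by tossing a coin at each step. The integral in $\bar g$ can be estimated from one uniform point on the segment, a device familiar from nonsmooth optimization (e.g., Cutkosky et al., 2023). This gives the following algorithm, whose only new parameter is $h$.

> **Algorithm 1: Secant Off-PAC**
>
> Initialize $u\in\mathcal U$, $y\leftarrow u$, the critic $\hat V$, and the state $s$. For each step:
>
> 1. Choose $a\sim\pi_y(\cdot|s)$ and observe $r$ and $s'$.
> 2. $\delta\leftarrow r+\gamma(s')\hat V(s')-\hat V(s)$.
> 3. Update the critic for the target $\pi_u$, using $\rho=\pi_u(a|s)/\pi_y(a|s)$.
> 4. Draw $\xi$ uniformly from $[0,1]$ and set
> $$u\leftarrow\Gamma\Big(u+\alpha\,\delta\,\frac{(\nabla\pi)_{y+\xi(u-y)}(a|s)}{\pi_y(a|s)}\Big).$$
> 5. With probability $\alpha/h$, refresh the behavior: $y\leftarrow u$.
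> 6. $s\leftarrow s'$.

The coins and the $\xi$'s are drawn independently. Setting $\xi=1$ and deleting step 5 recovers projected Off-PAC with $\lambda=0$. When $\mathcal U$ is a box or a ball, time and memory remain linear in the number of weights. With a constant step-size, the mean number of steps between refreshes is $\tau=h/\alpha$, so $h$ is the product of step-size and mean lag.

## 3. Convergence Analysis

Let $\mathcal Z=\{u\in\mathcal U:\nabla J(u)^{\mathsf T}(x-u)\le0\ \ \forall x\in\mathcal U\}$ be the set of stationary points of the true objective. Following Davis and Drusvyatskiy (2019), we measure stationarity by
$$\sigma(u)=\|\hat u-u\|,\qquad \hat u=\arg\max_{x\in\mathcal U}\big\{J(x)-K\|x-u\|^2\big\},$$
where $K>0$ is a Lipschitz constant of $\nabla J$. The maximand is $K$-strongly concave, so $\hat u$ is unique and 2-Lipschitz in $u$, and $\sigma$ vanishes exactly on $\mathcal Z$.

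The finite-time bounds use the following assumptions.

- **(A1)** The problem is episodic.
- **(A2)** The values $\hat V_t$ used in step 2 are determined by the past. They are clipped to a bounded interval containing every $V^u(s)$, $u\in\mathcal U$.
- **(S1)** The step-sizes $\alpha_t\in(0,1]$ are deterministic and nonincreasing, and $h\ge1$.

For convergence with a learned critic, we add three more.

- **(P1)** Before clipping, $\hat V_t$ is a fixed linear function of weights $z_t$, updated by $z_{t+1}=z_t+\beta_t(H_tz_t+k_t)$. Here $H_t$ and $k_t$ are fixed functions of $(s_t,a_t,s_{t+1},u_t,y_t)$, continuously differentiable in $(u_t,y_t)$.
- **(P2)** Let $\bar H(u,y)$ and $\bar k(u,y)$ be their stationary means under $\pi_y$. For all $u,y\in\mathcal U$, the eigenvalues of $\bar H$ have negative real parts. The solution $z^*(u)=-\bar H^{-1}\bar k$ does not depend on $y$ and represents $V^u$.
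- **(S2)** $\alpha_t=\alpha_0(t+1)^{-\kappa}$ and $\beta_t=\beta_0(t+1)^{-2\kappa/3}$, with $\beta_0>0$ and $3/5<\kappa\le1$.

**Remark 1:** Tabular off-policy TD(0) satisfies (P1) and (P2), because $-\bar H=\mathrm{diag}(d^y)(I-P_u\,\mathrm{diag}(\gamma))$ is a nonsingular M-matrix. So does importance-weighted GTD2 (Sutton et al., 2009), if its features represent every $V^u$ and its usual matrices $\mathsf A$ and $\mathsf C$ are nonsingular for all $u,y$. Its mean matrix is $\left(\begin{smallmatrix}-\mathsf C&-\mathsf A\\ \mathsf A^{\mathsf T}&0\end{smallmatrix}\right)$, with $\mathsf C$ positive definite.

**Remark 2:** The data form one Markov trajectory. There is no upper bound on $h$, and no condition on the expressiveness of the policy class.

Let $\varepsilon_t=\max_s|\hat V_t(s)-V^{u_t}(s)|$ be the error of the critic, and put
$$A_n=\alpha_0+\sum_{t<n}\alpha_t^2,\qquad B_n=\sum_{t<n}\alpha_t\,\mathrm E[\varepsilon_t^2].$$

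**Theorem 4 (Convergence of Secant Off-PAC).** *Assume (A1), (A2) and (S1). There is a constant $C$, depending only on the MDP, the policy class and the clipping interval, such that*
$$\mathrm E[J(y_n)]\ \ge\ J(u_0)-C\,(A_n/h+B_n),\tag{3}$$
$$\sum_{t<n}\alpha_t\,\mathrm E\big[\sigma(u_t)^2+\|u_t-y_t\|^2\big]\ \le\ C\big(h^2(1+B_n)+hA_n\big).\tag{4}$$
*If (P1), (P2) and (S2) also hold, then with probability one $u_t$ converges to $\mathcal Z$ and $u_t-y_t\to0$.*

**Proof Sketch:** Consider the potential
$$W=J(y)-\frac{\ell_y}{2h}\|u-y\|^2 .$$
To first order, an actor step lowers $W$ by $\frac{\alpha\ell_y}{h}\bar g_y(u)^{\mathsf T}(u-y)$. By (2), this equals $\frac\alpha h(J(u)-J(y))$. A refresh occurs with probability $\alpha/h$ and raises $W$ by $J(u)-J(y)+\frac{\ell_y}{2h}\|u-y\|^2$. The terms of unknown sign cancel, leaving a positive multiple of $\|u-y\|^2$. Since $W$ is bounded, the two policies must approach each other, and the actor becomes a stochastic gradient method for $J$. The full proof is in Appendix A.3. ∎

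With an exact critic and $\alpha_t\equiv n^{-1/2}$, (4) gives the usual $O(n^{-1/2})$ rate for the average of $\mathrm E[\sigma^2]$, using $\sqrt n/h$ refreshes on average. With a constant step-size $\alpha$, the long-run average is $O(\alpha^2\tau)$. Bounding the lag by the sum of the step lengths gives only $O(\alpha^2\tau^2)$.

## 4. Exactly Solvable Problems

This section examines two problems in closed form, using expected updates and an exact critic.

**The short corridor.** Example 13.1 of Sutton and Barto (2018) has three indistinguishable states in a row, with the goal on the right and a reward of $-1$ per step. The effects of the two actions are reversed in the middle state. A policy that chooses *right* with probability $p$ has value
$$J=-\frac4p-\frac2{1-p}.$$
The optimum has odds $p/(1-p)=\sqrt2$ and value about $-11.66$.

Let $u$ be the logit of $p$, and let the behavior choose *right* with probability $q$. By (1),
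$$g(u)=\frac{p(1-p)}{\ell_b}\Big[\frac4{pq}-\frac2{(1-p)(1-q)}\Big].$$
The bracket is strictly decreasing in $p$. Hence $\dot u=g(u)$ converges from every start to the policy $p_\infty$ with
$$\frac{p_\infty}{1-p_\infty}\cdot\frac q{1-q}=2 .$$
In logits, Off-PAC learns the *reflection of the behavior policy in the optimal policy*.

| Behavior $q$ | Value of behavior | Limit $p_\infty$ | Value of limit |
|---|---|---|---|
| 0.05 | −82.1 | 38/39 | −82.1 |
| 0.50 | −12.0 | 2/3 | −12.0 |
| 0.95 | −44.2 | 2/21 | −44.2 |

**A problem with two decisions.** Fix any $M\in\mathbb R^{n\times n}$ and $c\in\mathbb R^n$. The actions are $\pm1$, and $\mathcal U$ is the ball of radius $1/2$ about the origin. An episode has three steps.

1. From $s_\circ$, the process moves with no reward to a uniformly random state $(i,j)\in\{1,\dots,n\}^2$.
2. The policy chooses $a$ with probability $(1+au_i)/2$, receives $3nc_ia$, and moves to $(i,j,a)$.
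3. The policy chooses $a'$ with probability $(1+a'u_j)/2$, receives $3n^2M_{ij}aa'$, and returns to $s_\circ$.

The class is affine and $\ell_y=3$. State $(i,j)$ has stationary probability $1/(3n^2)$ and action values $a(3nc_i+3n^2M_{ij}u_j)$. These states contribute $c+Mu$ to $g$. State $(i,j,a)$ has stationary probability $(1+ay_i)/(6n^2)$ and action values $3n^2M_{ij}aa'$. These states contribute $M^{\mathsf T}y$. Therefore
$$J(u)=3\,(u^{\mathsf T}Mu+c^{\mathsf T}u),\qquad g(u)=\bar g_y(u)=Mu+M^{\mathsf T}y+c.\tag{5}$$
The antisymmetric part of $M$ does not affect $J$, but it makes the actor rotate. A periodic schedule can catch this rotation at a bad phase every time.

**Theorem 5 (Failure of Periodic Refreshes).** *There is an absolute constant $\eta>0$ such that the following holds for every $h>0$. Run the expected updates with any step-sizes $0<\alpha_t\le\eta h$ with $\sum_t\alpha_t=\infty$. Refresh as soon as the step-sizes since the last refresh sum to at least $h$. There are two instances of (5), depending only on $h$, each with $n=2$ and Lipschitz constant $L<5/h$, such that:*

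1. *In the first, from every $u_0$ with $0<\|u_0\|\le1/4$, every refresh strictly decreases $J(y)$, and $u_t$ converges to the unique worst policy.*
2. *In the second, $J$ is strictly concave and $\mathcal Z=\{0\}$, yet $\liminf_t\|u_t\|\ge1/16$ from every $u_0\ne0$.*

(Proof in Appendix A.4.)

Measured in accumulated step-size, the periodic schedule has a *smaller* mean lag than the random one: about $h/2$ against $h$. No argument based only on the size of the lag could therefore prove Theorem 4.

## 5. Discussion

Besides the random timing, our guarantees use two ingredients, and neither can simply be dropped.

The first is the average over the segment. In (5), take $M=\mathrm{diag}(-2,0)$ and $c=(0,1)$, and restrict the weights to the curve $(u,u^2)$ with $|u|\le1/3$. Then $J=-3u^2$ and $\bar g_y(u)=-(u+y)$, but $g(u)=-2y$. The unmodified actor follows $u(t)=(1-2t)y$ until it reaches the boundary. Any stopping time with mean greater than one has $\mathrm E(1-2T)^2>1$, and so loses value for small $y\neq0$.

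The second is that the critic evaluates the *target* policy. Suppose $Q^y$ replaces $Q^u$, as in the surrogates used by trust-region methods. The instance $n=1$, $M=-1$, $c=0$ then has the same objective $-3u^2$ and the same direction $-2y$, and fails in the same way. Our results therefore do not contradict the scaling observed by Song et al. (2026), whose update uses the behavior's returns.

Random refresh times are also used to avoid resonances in Hamiltonian sampling and optimization (Bou-Rabee & Sanz-Serna, 2017; Fu & Wibisono, 2025). There the flow is designed to conserve an energy. Here the corresponding balance law, (2), comes from the performance difference lemma.

Theorem 4 is a robustness result and does not claim that longer lags are faster, since its bound grows with $h$. It needs a critic whose error vanishes, and it treats one behavior policy at a time. We have not analyzed replay buffers that mix several behavior policies, or eligibility traces.

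## 6. Conclusion

For affine and aggregated policies, Off-PAC's approximate gradient determines exactly how the target policy compares with the behavior policy, and at its zeros they are tied. After a one-line change, the same is true for every smooth policy. Stopping at a suitable random time then guarantees expected improvement, and refreshing the behavior at such times gives convergence to stationary points of the true episodic objective.

## References

Benveniste, A., Métivier, M., Priouret, P. (1990). *Adaptive Algorithms and Stochastic Approximations*. Springer.

Bou-Rabee, N., Sanz-Serna, J. M. (2017). Randomized Hamiltonian Monte Carlo. *Annals of Applied Probability 27*.

Cheng, C.-A., Xie, T., Jiang, N., Agarwal, A. (2022). Adversarially trained actor critic for offline reinforcement learning. *ICML*.

Cutkosky, A., Mehta, H., Orabona, F. (2023). Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*.

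Davis, D., Drusvyatskiy, D. (2019). Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization 29*.

Degris, T., White, M., Sutton, R. S. (2012). Off-policy actor-critic. *ICML*. With errata, arXiv:1205.4839.

Fu, Q., Wibisono, A. (2025). Hamiltonian descent algorithms for optimization: Accelerated rates via randomized integration time. arXiv preprint.

Gonzalez, O. (1996). Time integration and discrete Hamiltonian systems. *Journal of Nonlinear Science 6*.

Graves, E., Imani, E., Kumaraswamy, R., White, M. (2023). Off-policy actor-critic with emphatic weightings. *JMLR 24*.

Imani, E., Graves, E., White, M. (2018). An off-policy policy gradient theorem using emphatic weightings. *NeurIPS*.

Kakade, S., Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.

Laroche, R., Tachet des Combes, R. (2021). Dr Jekyll and Mr Hyde: The strange case of off-policy policy updates. *NeurIPS*.

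Liu, Y., Swaminathan, A., Agarwal, A., Brunskill, E. (2019). Off-policy policy gradient with state distribution correction. arXiv:1904.08473.

McLachlan, R. I., Quispel, G. R. W., Robidoux, N. (1999). Geometric integration using discrete gradients. *Philosophical Transactions of the Royal Society A 357*.

Shen, H., Zhang, K., Hong, M., Chen, T. (2020). Towards understanding asynchronous advantage actor-critic: Convergence and linear speedup. arXiv:2012.15511.

Song, J., Xu, H., Xiao, J., et al. (2026). Scaling laws for collapse in asynchronous GRPO. arXiv:2607.01083.

Sutton, R. S., Barto, A. G. (2018). *Reinforcement Learning: An Introduction*, second edition. MIT Press.

Sutton, R. S., Maei, H. R., Precup, D., et al. (2009). Fast gradient-descent methods for temporal-difference learning with linear function approximation. *ICML*.

Tomczak, M. B., Kim, D., Vrancx, P., Kim, K.-E. (2019). Policy optimization through approximate importance sampling. arXiv:1910.03857.

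Zhang, S., Liu, B., Yao, H., Whiteson, S. (2020). Provably convergent two-timescale off-policy actor-critic with function approximation. *ICML*.

Zhang, S., Tachet des Combes, R., Laroche, R. (2022). Global optimality and finite sample analysis of softmax off-policy actor critic under state distribution mismatch. *JMLR 23*.

## A. Appendix

### A.1. Break-even Theorem

**Proof of (1).** Let $\bar r$ be the stationary reward per step under $b$. Since $d^b$ is stationary,
$$\sum_s d^b(s)\sum_a b(a|s)Q^\pi(s,a)=\bar r+\sum_s d^b(s)\gamma(s)V^\pi(s).$$
Subtracting this from $\sum_s d^b(s)V^\pi(s)$ shows that the double sum in (1) equals $J(\pi)/\ell_b-\bar r$. Taking $\pi=b$ gives $\bar r=J(b)/\ell_b$. ∎

**Proof of Theorem 1.** It suffices to find a vector $v$ with $v^{\mathsf T}\nabla\pi_u(a|s)=b(a|s)-\pi_u(a|s)$ for all $s,a$. Then (1) gives $J(b)-J(u)=\ell_b\,v^{\mathsf T}g(u)$.

In the affine case with $b=\pi_y$, take $v=y-u$. In the Gibbs case, take $v_{x,a}=b(a|x)/\pi_u(a|x)$ for each cell $x$. For $s\in x$,
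$$v^{\mathsf T}\nabla\pi_u(a|s)=\sum_{a'}v_{x,a'}\,\pi_u(a|x)\big(\mathbb 1_{a=a'}-\pi_u(a'|x)\big)=b(a|x)-\pi_u(a|x).\qquad∎$$

### A.2. Policy Improvement Theorems

**Proof of Theorem 2.**

*Sufficiency.* Every $v\in N_{\mathcal U}(u)$ has $v^{\mathsf T}(u-y)\ge0$. By (2), $J(u(t))-J(y)\ge\ell_y\,\dot u(t)^{\mathsf T}(u(t)-y)$ for almost every $t$. Hence, for every $r\ge0$,
$$\int_0^r\big[J(u(t))-J(y)\big]dt\ \ge\ \frac{\ell_y}2\|u(r)-y\|^2\ \ge\ 0.\tag{6}$$
Write a nonincreasing density as $f(t)=\int_0^\infty\mathbb 1\{f(t)>x\}\,dx$. Each set $\{f>x\}$ is empty or a bounded interval with left endpoint $0$. Fubini's theorem and (6) give the claim, since an atom at $T=0$ contributes nothing.

*Necessity.* Suppose that the law is safe. Any polynomial with $F(1)=0$ can be written as $F(x)=\sum_{k=1}^mF_k(1-x^k)$. For $\epsilon>0$, define a bounded curve in $\mathbb R^{m+1}$ by
$$w_0(t)=F(e^{-t}),\qquad w_k(t)=\epsilon(1-e^{-kt})\quad(1\le k\le m).$$
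We have $w(0)=0$, $\dot w_k=k(\epsilon-w_k)$ and $w_0=\sum_kF_kw_k/\epsilon$. So $\dot w=Mw+c'$ for some $M$ and $c'$.

Use the problem (5) with this $M$, with $y=0$, and with $c=\eta c'$. Choose $\eta>0$ so small that $\eta w$ stays in the interior of $\mathcal U$. Then $u(t)=\eta w(t)$, and (2) gives
$$J(u(t))-J(0)=3\eta^2\,w(t)^{\mathsf T}\dot w(t).$$
The coordinates $k\ge1$ contribute $O(\epsilon^2)$ to $w^{\mathsf T}\dot w$, uniformly in $t$. Applying safety and letting $\epsilon\to0$ yields
$$\mathrm E[\phi(T)\phi'(T)]\ge0\qquad\text{for }\phi(t)=F(e^{-t}).\tag{7}$$

Now let $\phi\in C_c^\infty(0,\infty)$. The function $x\mapsto\phi(-\ln x)$ extends smoothly to $[0,1]$ and vanishes at $1$. It is therefore a $C^1$ limit of polynomials that vanish at $1$. The corresponding functions of $t$ and their derivatives converge uniformly, so (7) holds for this $\phi$.

Finally, let $0\le\psi\in C_c^\infty(0,\infty)$, and let $\chi\in C_c^\infty(0,\infty)$ equal one on the support of $\psi$. Apply (7) to $\phi=\chi\sqrt{\psi+\epsilon}$, whose square is $\psi+\epsilon\chi^2$. Letting $\epsilon\to0$ gives $\mathrm E[\psi'(T)]\ge0$. The distributional derivative of the law on $(0,\infty)$ is thus nonpositive, so the law has a nonincreasing density there. ∎

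**Proof of Theorem 3.**

*The inequality.* Let $D_n=\|u_n-y\|^2$ and $\Delta_n=\|u_n-u_{n-1}\|$. Since $y\in\mathcal U$, the variational characterization of $\Gamma$ gives
$$\alpha\,\bar g_y(u_{n-1})^{\mathsf T}(u_n-y)\ \ge\ (u_n-u_{n-1})^{\mathsf T}(u_n-y)=\tfrac12\big(D_n-D_{n-1}+\Delta_n^2\big).$$
Replacing $\bar g_y(u_{n-1})$ by $\bar g_y(u_n)$ costs at most $\alpha L\Delta_n\sqrt{D_n}\le\frac12(\Delta_n^2+\alpha^2L^2D_n)$. By (2),
$$J(u_n)-J(y)\ \ge\ \frac{\ell_y}{2\alpha}\big[(1-\alpha^2L^2)D_n-D_{n-1}\big].$$
For geometric $N$ we have $\mathrm E[D_{N-1}]=(1-1/\tau)\,\mathrm E[D_N]$, because $D_0=0$. Taking expectations proves the inequality, and with it safety for $\alpha L\le1/\sqrt\tau$.

*The converses.* In (5), take $n=2$ and $c=0$, and identify $\mathbb R^2$ with $\mathbb C$. Let $M$ be multiplication by $\zeta=m+i\omega$. Then
$$J(u)=3m|u|^2,\qquad g(u)=\zeta(u-y)+2my,\tag{8}$$
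and the Lipschitz constant is $|\zeta|$. As long as the projection is inactive, $u_n=\mu_ny$, where
$$\mu_n=1+\frac{2m}\zeta\big((1+\alpha\zeta)^n-1\big)=-\frac{\bar\zeta}{\zeta}+\frac{2m}\zeta(1+\alpha\zeta)^n .$$

Let $|\zeta|=L$ and $m<0$, and suppose that the law of $N$ is safe. We claim that $\mathrm E|\mu_N|^2\le1$. Otherwise $\mathrm E[|\mu_N|^2\mathbb 1\{N\le n_0\}]>1$ for some $n_0$. For small $y\ne0$, the projection is inactive during the first $n_0$ steps, and $J\le0$ everywhere. This would give $\mathrm E[J(u_N)]<J(y)$, contradicting safety.

Since $|\bar\zeta/\zeta|=1$, Minkowski's inequality now gives
$$\frac{m^2}{L^2}\ \mathrm E\big[(1+2\alpha m+\theta^2)^N\big]\le1\qquad\text{for all }m\in[-L,0),\tag{9}$$
where $\theta=\alpha L$.

If $N$ is geometric and $\theta^2>1/(\tau-1)$, then $(1-1/\tau)(1+\theta^2)>1$. The expectation in (9) is then infinite for $m$ close to $0$, a contradiction.

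For a general law with mean $\tau$ and for $\theta\le1$, take $m=-\theta L/4$. By Jensen's inequality, the left side of (9) is at least
$$\frac{\theta^2}{16}\Big(1+\frac{\theta^2}2\Big)^\tau\ \ge\ \frac{\theta^2}{16}\,e^{\tau\theta^2/3}.$$
If $\tau\theta^2>3\ln(16\tau)$, this exceeds $\tau\theta^2>1$, again a contradiction. ∎

### A.3. Convergence Proof

Write $\vartheta_t=(u_t,y_t)$ and $D_t=\|u_t-y_t\|^2$. Let $\mathcal F_t$ be the history just before $a_t$ is chosen. Positive constants $C$ and $c_0$ may change from line to line. Until Step 3, they depend only on the quantities listed in Theorem 4.

Write the actor update as $u_{t+1}=\Gamma(u_t+\alpha_t\hat g_t)$. By compactness and (A2), $\|\hat g_t\|\le G$ for a constant $G>0$, and $1\le\ell_y\le C$. The maps $d^y$, $\ell_y$ and $\bar g(s,\vartheta)$ are Lipschitz. Because $\sum_a\nabla\pi(a|s)=0$, the baseline $\hat V_t(s_t)$ drops out of the conditional mean, and
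$$\big\|\mathrm E[\hat g_t|\mathcal F_t]-\bar g(s_t,\vartheta_t)\big\|\le C\varepsilon_t.\tag{10}$$
Refreshes have probability $\alpha_t/h\le\alpha_t$, so
$$\mathrm E\big[\|\vartheta_{t+1}-\vartheta_t\|\,\big|\,\mathcal F_t\big]\le C\alpha_t.\tag{11}$$
We handle the Markov noise with the Poisson equation (Benveniste et al., 1990).

**Lemma 1.** *Let $F(s,\vartheta)$ be Lipschitz in $\vartheta\in\mathcal U^2$, and let $\bar F(\vartheta)=\sum_sd^y(s)F(s,\vartheta)$. Then*
$$\Big|\mathrm E\sum_{t<n}\alpha_t\big(F(s_t,\vartheta_t)-\bar F(\vartheta_t)\big)\Big|\le C_FA_n .$$

*Proof.* By irreducibility, $I-P_y+\mathbf 1(d^y)^{\mathsf T}$ is invertible, and its inverse is Lipschitz on $\mathcal U$. Let $\nu(\cdot,\vartheta)$ be this inverse applied to $F(\cdot,\vartheta)-\bar F(\vartheta)\mathbf 1$. Then $\nu$ is bounded and Lipschitz, and $\nu-P_y\nu=F-\bar F$. With $\nu_t=\nu(s_t,\vartheta_t)$, (11) gives
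$$\mathrm E\big[F(s_t,\vartheta_t)-\bar F(\vartheta_t)\big]=\mathrm E\big[\nu_t-\nu(s_{t+1},\vartheta_t)\big]=\mathrm E[\nu_t-\nu_{t+1}]+O(\alpha_t).$$
Since $\alpha_t$ is nonincreasing, summation by parts gives $|\sum_{t<n}\alpha_t(\nu_t-\nu_{t+1})|\le2\alpha_0\|\nu\|_\infty$. ∎

**Proof of Theorem 4.**

**Step 1: the lag.** By (A1), the same function $J$ satisfies (2) for every $y$. Let $W_t=J(y_t)-\frac{\ell}{2h}D_t$ with $\ell=\ell_{y_t}$, and let $D^+=\|u_{t+1}-y_t\|^2$. After a refresh, $W_{t+1}=J(u_{t+1})$. Otherwise $W_{t+1}=J(y_t)-\frac\ell{2h}D^+$. Averaging over the coin alone,
$$\mathrm E_{\rm coin}[W_{t+1}]-W_t=\frac{\alpha_t}h\big(J(u_{t+1})-J(y_t)\big)-\frac\ell{2h}(D^+-D_t)+\frac{\alpha_t\ell}{2h^2}D^+ .$$
We have $J(u_{t+1})\ge J(u_t)-C\alpha_t$ and $D^+\ge D_t-C\alpha_t$. Since $\Gamma$ is nonexpansive and fixes $y_t$,
$$D^+-D_t\le2\alpha_t\hat g_t^{\mathsf T}(u_t-y_t)+G^2\alpha_t^2 .$$
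Using (2), $h\ge1$ and $\ell\ge1$, we obtain
$$\mathrm E_{\rm coin}[W_{t+1}]-W_t\ \ge\ \frac{\alpha_t\ell}h\big(\bar g_{y_t}(u_t)-\hat g_t\big)^{\mathsf T}(u_t-y_t)+\frac{\alpha_t}{2h^2}D_t-\frac{C\alpha_t^2}h .$$
Take expectations and sum over $t<n$. By (10), replacing $\hat g_t$ with $\bar g(s_t,\vartheta_t)$ costs at most
$$\frac{C\alpha_t}h\,\varepsilon_t\sqrt{D_t}\ \le\ \alpha_t\Big(\frac{D_t}{4h^2}+C^2\varepsilon_t^2\Big).$$
Lemma 1 with $F(s,\vartheta)=\ell_y\,\bar g(s,\vartheta)^{\mathsf T}(u-y)$ then gives
$$\mathrm E[W_n]-W_0\ \ge\ \frac1{4h^2}\sum_{t<n}\alpha_t\mathrm E[D_t]-C\,(A_n/h+B_n).$$
Since $W_0=J(u_0)$ and $W_n\le J(y_n)$, this proves (3). Since $J$ is bounded, it also proves
$$\sum_{t<n}\alpha_t\mathrm E[D_t]\le C\big(h^2(1+B_n)+hA_n\big).\tag{12}$$

**Step 2: stationarity.** Let $\Phi(u)=J(\hat u)-K\sigma(u)^2$ be the maximum value in the definition of $\hat u$. It is bounded on $\mathcal U$. Using $\hat u_t$ as a candidate in $\Phi(u_{t+1})$, and the nonexpansiveness of $\Gamma$,
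$$\Phi(u_{t+1})\ \ge\ \Phi(u_t)+2K\alpha_t\,\hat g_t^{\mathsf T}(\hat u_t-u_t)-KG^2\alpha_t^2 .\tag{13}$$
Smoothness of $J$ and the inequality $\Phi(u)\ge J(u)$ give
$$\nabla J(u)^{\mathsf T}(\hat u-u)\ \ge\ J(\hat u)-J(u)-\tfrac K2\sigma(u)^2\ \ge\ \tfrac K2\sigma(u)^2 .$$
By (2), $\bar g_u(u)=\nabla J(u)/\ell_u$. Also $\|\bar g_y(u)-\bar g_u(u)\|\le C\|u-y\|$. Young's inequality therefore gives
$$\bar g_y(u)^{\mathsf T}(\hat u-u)\ \ge\ c_0\sigma(u)^2-C\|u-y\|^2 .$$
Take expectations in (13) and sum. By (10), the critic contributes at most $C\varepsilon_t\sigma(u_t)$ to the inner product, which is at most $\frac{c_0}2\sigma(u_t)^2+C'\varepsilon_t^2$. Applying Lemma 1 to $F(s,\vartheta)=\bar g(s,\vartheta)^{\mathsf T}(\hat u-u)$ yields
$$\sum_{t<n}\alpha_t\mathrm E[\sigma(u_t)^2]\le C\Big(1+A_n+B_n+\sum_{t<n}\alpha_t\mathrm E[D_t]\Big).$$
Together with (12), this proves (4).

**Step 3: the critic.** Assume (P1), (P2) and (S2). Then $\alpha_t=O(\beta_t^{3/2})$ and $\beta_t-\beta_{t+1}=o(\beta_t^2)$. Let $S(\vartheta)$ solve the Lyapunov equation $\bar H^{\mathsf T}S+S\bar H=-I$. By (P2) and compactness, $S$ is Lipschitz, bounded and uniformly positive definite, and $z^*$ is Lipschitz. The error $e_t=z_t-z^*(u_t)$ satisfies
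$$e_{t+1}=e_t+\beta_t\big(H_t(e_t+z^*(u_t))+k_t\big)+O(\alpha_t).$$
In particular, $\|e_{t+1}-e_t\|\le C\beta_t(1+\|e_t\|)$.

Define
$$F(s,\vartheta,e)=2e^{\mathsf T}S(\vartheta)\,\mathrm E\big[H_t(e+z^*(u))+k_t\,\big|\,s_t=s,\vartheta_t=\vartheta\big].$$
Its mean under $d^y$ is $-\|e\|^2$. As in Lemma 1, let $\nu$ solve $\nu-P_y\nu=F+\|e\|^2$. This solution is a quadratic polynomial in $e$ whose coefficients are bounded and Lipschitz in $\vartheta$.

Put $\Lambda_t=e_t^{\mathsf T}S(\vartheta_t)e_t$, $\nu_t=\nu(s_t,\vartheta_t,e_t)$ and $F_t=F(s_t,\vartheta_t,e_t)$. Expanding and using (11),
$$\mathrm E[\Lambda_{t+1}|\mathcal F_t]\le\Lambda_t+\beta_tF_t+C\alpha_t(\|e_t\|+\|e_t\|^2)+C\beta_t^2(1+\|e_t\|^2),$$
$$\mathrm E[\beta_{t+1}\nu_{t+1}|\mathcal F_t]\le\beta_t\big(\nu_t-F_t-\|e_t\|^2\big)+C\beta_t^2(1+\|e_t\|^2).$$
Add these, and use $C\alpha_t\|e_t\|\le\frac{\beta_t}4\|e_t\|^2+O(\beta_t^2)$. For all large $t$, the sum $\tilde\Lambda_t=\Lambda_t+\beta_t\nu_t$ satisfies
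$$\mathrm E[\tilde\Lambda_{t+1}|\mathcal F_t]\le\tilde\Lambda_t-\tfrac12\beta_t\|e_t\|^2+C\beta_t^2,\qquad c_0\|e_t\|^2-C\beta_t\le\tilde\Lambda_t\le C(\|e_t\|^2+\beta_t).$$
Hence $\mathrm E[\tilde\Lambda_{t+1}]\le(1-c_0\beta_t)\mathrm E[\tilde\Lambda_t]+C\beta_t^2$. Because $\beta_t-\beta_{t+1}=o(\beta_t^2)$, induction gives $\mathrm E[\tilde\Lambda_t]\le C\beta_t$, and so $\mathrm E\|e_t\|^2=O(\beta_t)$.

Clipping does not increase the error, so $\mathrm E[\varepsilon_t^2]=O(\beta_t)$. As $5\kappa/3>1$, both $A_n$ and $B_n$ are bounded.

**Step 4: almost sure convergence.** By (4) and Step 3, the series $\sum_t\alpha_t(\sigma(u_t)^2+D_t)$ converges almost surely. Since $\sum_t\alpha_t=\infty$, the second Borel–Cantelli lemma shows that refreshes occur infinitely often, almost surely. Fix an outcome with both properties, and let $\epsilon>0$.

Suppose that $\sigma(u_t)\ge2\epsilon$ for infinitely many $t$. The function $\sigma$ is 3-Lipschitz. After each such $t$, we therefore have $\sigma(u_k)\ge\epsilon$ as long as $\sum_{j=t}^{k-1}\alpha_j\le\epsilon/(3G)$. This block of indices contributes at least $\epsilon^3/(3G)$ to the series, contradicting its convergence. So $\sigma(u_t)\to0$, and by compactness $u_t$ converges to $\mathcal Z$.

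Suppose that $\|u_t-y_t\|\ge2\epsilon$ for infinitely many $t$. Let $r<t$ be the last index with $\|u_r-y_r\|<\epsilon$. No refresh occurs between $r$ and $t$, so $G\sum_{k=r}^{t-1}\alpha_k\ge\epsilon$. Hence
$$\sum_{k=r+1}^t\alpha_kD_k\ \ge\ \epsilon^2(\epsilon/G-\alpha_r).$$
Since refreshes recur, $r\to\infty$ as $t\to\infty$, which again contradicts convergence of the series. So $u_t-y_t\to0$. ∎

### A.4. Periodic Refreshes

**Proof of Theorem 5.** Replacing $M$ by $M/h$ and $\alpha_t$ by $h\alpha_t$ leaves the iterates unchanged when $c=0$. We may therefore take $h=1$ and $\eta\le1$. Use the problem (8) with $\omega=3\pi/2$ and a small $m\ne0$, so that $L=|\zeta|<5$.

Consider one period, starting from $u_0=y$. Its step-sizes $\alpha_1,\dots,\alpha_n$ have sum in $[1,1+\eta]$. With or without projection,
$$|u_k-y|\le(1+5\alpha_k)|u_{k-1}-y|+2\alpha_k|m||y| .$$
For small $|m|$, it follows that throughout the period
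$$|u_k-y|\le4e^{10}|m||y|\le|y|/2 .\tag{14}$$
If $|y|\le1/4$, the projection is thus inactive, and the period ends at $\mu y$, where
$$\mu=1+\frac{2m}\zeta\Big(\prod_{k=1}^n(1+\alpha_k\zeta)-1\Big).$$
As $\eta\to0$, $\mu$ tends uniformly to $\mu_*=1+2m(e^\zeta-1)/\zeta$. Since $e^{i\omega}=-i$, we have $(e^{i\omega}-1)/(i\omega)=(-1+i)/\omega$. Therefore
$$|\mu_*|^2=1-\frac{4m}\omega+O(m^2).$$
Fix a small value of $|m|$, and then a small $\eta$. There is then an $\epsilon>0$ such that every period has $|\mu|\le1-\epsilon$ if $m>0$, and $|\mu|\ge1+\epsilon$ if $m<0$.

For the first instance, take $m>0$. Then $J=3m|u|^2$ has its unique minimum at $0$. From $0<|u_0|\le1/4$, every period multiplies $|y|$ by a factor in $[1/2,1-\epsilon]$. So $J(y)$ strictly decreases, and $u_t\to0$ by (14).

For the second instance, take $m<0$. Then $J$ is strictly concave and $\mathcal Z=\{0\}$. A period multiplies $|y|$ by at least $1+\epsilon$ when $|y|\le1/4$, and by at least $1/2$ in every case. From any $u_0\ne0$, eventually $|y|\ge1/8$ forever. By (14), $|u_t|\ge1/16$ from then on. ∎
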